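# The price of ties in cost-sensitive active learning under an arbitrary marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric cost-sensitive classification, the benefit of active learning is known to be governed by the mass $\tau$ of the set where several labels are optimal, and to vanish when $\tau$ is of order one. This theory assumes that cells of equal size have comparable mass. We determine what happens without that assumption. We give an algorithm with a risk bound for every marginal, and a corresponding lower bound for every marginal that does not concentrate near cell boundaries. For self-similar marginals we compute all minimax exponents. As soon as the weights are unequal, active learning gains polynomially whatever $\tau$ is, and two thresholds $0<\beta_1<\beta_2$ appear for the margin exponent. Below $\beta_1$ the margin condition does not improve the exponent. Below $\beta_2$ ties do not affect it. Above $\beta_2$ the tie mass enters as $\tau^\chi$, with an explicit $\chi\in(0,1)$.

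## 1 Introduction

In many prediction tasks each label has its own random cost, and observing these costs is expensive. A *passive* learner observes them at random instances. An *active* learner chooses the instances, and saves effort by abandoning regions where one label is clearly cheapest. Ties obstruct this strategy, because a region where two labels are equally good never looks settled.

Ndjia Njike and Siebert [11] quantified the obstruction. Suppose that the expected costs are $\alpha$-Hölder in dimension $d$, that the margin exponent is $\beta\le d/\alpha$, and that ties have mass at most $\tau$. Write $D=d/\alpha$ and

$$
r_n(\tau,\chi)=\max\Big\{\big(\tau^\chi/n\big)^{\frac{1+\beta}{2+D}},\ n^{-\frac{1+\beta}{2+D-\chi\beta}}\Big\}.\tag{1}
$$

With $n$ interactions, their rate is $r_n(\tau,1)$ up to logarithms. At $\tau=1$ this is the passive rate. Their analysis, including the weakening of the density assumption that they suggest, uses a tree in which all cells of a given depth have comparable mass.

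In this paper we keep the tree and allow arbitrary masses. The rate then depends on which families of cells can be uncertain simultaneously, and the linear dependence on $\tau$ is a special case. Among the self-similar marginals studied below, ties remove the polynomial gain of active learning only when all weights are equal.

Section 2 discusses earlier work and Section 3 lists the contributions. Section 4 contains the algorithm and the theorems, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related works

**Active learning.** Minsker [10] and Locatelli, Carpentier and Kpotufe [9] showed that, under a strong density assumption and without ties, active learning improves on the passive rates of Audibert and Tsybakov [1]. The paper [9] also finds the rate $n^{-(1+\beta)/(2+D)}$ for the worst case over all marginals. Dasgupta and Freund [3] give distribution-dependent upper bounds for a region-based algorithm.

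**Ties and costs.** Kpotufe, Yuan and Zhao [7, 13] discovered that ties can remove the gain under strong density. They also showed that the worst-case rate of [9] survives ties and remains faster than the worst-case passive rate. Thus the endpoints $\chi=1$ and $\chi=0$ of (1) were known, with lower bounds whose marginal changes with $n$. Here the marginal is fixed. Our elimination test follows [7, 8, 9, 11], and the sparse prior in our lower bound adapts that of [7].

**Non-uniform marginals.** Passive classification under tail conditions is studied in [5, 14]. Covering all but a small part of a measure is an idea from the study of empirical measures [4, 12]. Weight-dependent exponents for self-similar measures are familiar in quantization [6], and we compute ours by the method of types [2].

## 3 Contributions

- We give an algorithm, independent of $\beta$ and $\tau$, whose risk under any marginal is controlled by an explicit functional of the cell masses (Theorem 4.5).
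- We prove a lower bound in terms of the same functional (Theorem 4.6). Both results have passive counterparts.
- We find the minimax exponents of self-similar marginals, uniformly in $\tau$ (Theorem 4.7).
- We show that fixed densities on the cube realize every $\chi\in(0,1]$ in (1), and that ties do not affect the exponent under polynomial tails (Proposition 4.8).

## 4 Algorithm

### 4.1 Setting

Let $\mu$ be a probability measure on a Borel set $\mathcal X\subset\mathbb R^d$. It is fixed and known to the learner. The labels are $1,\dots,M$, with $M\ge2$ fixed. A problem $P$ specifies at each $x$ the law of a cost vector $c\in[0,1]^M$. Put

$$
f(x;y)=\mathbb E[c(y)\mid x],\qquad \Delta(x,y)=f(x;y)-\min_{y'}f(x;y'),\qquad \varepsilon(g)=\int\Delta(x,g(x))\,d\mu .
$$

Let $\Delta(x)$ be the smallest positive value of $\Delta(x,\cdot)$, or $\infty$ if there is none. Let $\Delta'(x)$ be its second smallest value counted with multiplicity, so that $\Delta'(x)=0$ exactly at ties.

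An active learner makes at most $n$ interactions. In each, it chooses a point of $\mathcal X$ using the past and private randomness, and sees any coordinates of a fresh cost vector there. A passive learner sees $n$ independent points from $\mu$ with their full cost vectors.

### 4.2 Our model

Let $\mathcal Q_0,\mathcal Q_1,\dots$ be nested countable Borel partitions of $\mathcal X$. The cells of $\mathcal Q_h$ have *depth* $h$ and diameter at most $\nu\rho^h$, where $0<\rho<1$. Their masses are unrestricted. With the smoothness parameters $\alpha,L$ of Assumption 4.1 below, set

$$B_h=\rho^{\alpha h},\qquad A=\max(1,L\nu^\alpha).$$

For a family $\mathcal S\subset\mathcal Q_h$, we write $\mu(\mathcal S)$ for the mass of its union and $\mathcal S^{(i)}$ for the family of its ancestors at depth $i\le h$. We write $\mu_N(\mathcal S)$ for the mass left after removing its $\lfloor N\rfloor$ heaviest cells.

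### 4.3 Overall description of our algorithm

The inputs are $n$ and $\delta\in(0,1)$. Let $\Gamma=\log(2nM/\delta)$. Each cell inherits a set of candidate labels from its parent, and at depth $0$ all labels are candidates.

To *test* a cell of depth $h$, interact $m_h=\lceil\Gamma B_h^{-2}\rceil$ times at one of its points. Keep the candidates whose average cost is within $4AB_h$ of the smallest average.

**Algorithm 1.** For $h=0,1,\dots$, while $nB_h^2\ge1$:

1. Let $\mathcal U_h$ be the family of depth-$h$ cells that inherit at least two candidates.
2. For every $j\ge0$, select the $\lfloor N_{h,j}\rfloor$ heaviest cells of $\{Q\in\mathcal U_h:\mu(Q)\le2^{-j}\}$, or all of them if there are fewer, where
$$N_{h,j}=\frac{nB_h^2}{6\Gamma(h+1)^2(j+1)^2}.$$
3. Test each selected cell once. The other cells keep their candidates.

Output the classifier $\hat g$ that predicts the smallest remaining candidate.

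Since $m_h\le2\Gamma B_h^{-2}$, the number of interactions is at most $(n/3)(\pi^2/6)^2<n$.

The *passive version* instead tests every $Q\in\mathcal U_h$ with $n\mu(Q)B_h^2\ge16\Gamma$, using the first $m_h$ sample points in $Q$. It skips the test if there are too few.

### 4.4 Analysis of our algorithm

**Why prefer heavy cells?** All tests at depth $h$ have the same price, while the loss that a test can prevent is proportional to the mass of the cell.

**Why use several mass thresholds?** A cell much heavier than $B_h^\beta$ cannot carry a gap of order $B_h$ without violating the margin condition. It may nevertheless stay unclassified because of a tie. The thresholds prevent such cells from absorbing the budget, without knowledge of $\beta$.

### 4.5 Theoretical results

#### 4.5.1 Assumptions

**Assumption 4.1 (Smoothness).** For some $\alpha\in(0,1]$ and $L>0$, $|f(x;y)-f(z;y)|\le L\|x-z\|^\alpha$ for all $x,z,y$.

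**Assumption 4.2 (Margin with ties).** For all $t>0$,
$$\mu(\Delta\le t)\le C_0t^\beta,\qquad \mu(\Delta'\le t)\le\tau+C_0t^\beta .$$

These are the smoothness and margin assumptions of [11]. Let $\mathcal P(\beta,\tau)$ be the class they define, for $\beta\ge0$. Let $\mathcal R_n^{\rm act}(\tau)$ and $\mathcal R_n^{\rm pas}(\tau)$ be the minimax values of $\mathbb E\,\varepsilon(\hat g)$ over this class.

The next assumption is used only for lower bounds. For $Q\in\mathcal Q_h$ let
$$\psi_Q(x)=\min\{\rho^h,\operatorname{dist}(x,\mathcal X\setminus Q)\}^\alpha ,$$
where the distance to the empty set is infinite.

**Assumption 4.3 (Thin boundaries).** There are $\gamma>\beta$ and $\lambda\ge1$ such that, for all $h$, $Q\in\mathcal Q_h$ and $t>0$,
$$\mu\{x\in Q:\psi_Q(x)\le tB_h\}\le\lambda t^\gamma\mu(Q).$$

If distinct cells of depth $h$ are separated by a fixed multiple of $\rho^h$, this holds for every $\mu$ and every $\gamma$.

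#### 4.5.2 Rate of convergence

**Definition 4.4 (Admissible families).** For $K\ge1$, a family $\mathcal S\subset\mathcal Q_h$ is *$K$-admissible* if

- (a) $\mu(Q)\le KB_h^\beta$ for every $Q\in\mathcal S$;
- (b) $\mu(\mathcal S^{(i)})\le K\max(\tau,B_i^\beta)$ for every $i\le h$.

With suprema over all depths and all $K$-admissible families, put

$$
\begin{aligned}
\Phi_K(n,\tau)&=\sup\ B_h\min\big\{B_h^\beta,\ \mu_{nB_h^2}(\mathcal S)\big\},\\
\Psi_K(n,\tau)&=\sup\ B_h\min\big\{B_h^\beta,\ \mu(\{Q\in\mathcal S:n\mu(Q)B_h^2\le1\})\big\}.
\end{aligned}
$$

An active learner can resolve about $nB_h^2$ cells of its choice. A passive learner resolves those that receive about $B_h^{-2}$ sample points. The two functionals measure the loss on the remaining cells.

**Theorem 4.5 (Rate of convergence).** There are $K,C\ge1$, depending only on $\alpha,L,\nu,\rho,\beta,C_0$, with the following property. Let $\mu$ be any marginal, $P\in\mathcal P(\beta,\tau)$, $n\ge C$ and $n'=n/(C\Gamma\log^4n)$. With probability at least $1-\delta$, Algorithm 1 satisfies
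$$\varepsilon(\hat g)\le C\phi\log(e/\phi),\qquad \phi=\Phi_K(n',\tau).$$
The bound is read as $0$ if $\phi=0$. The passive version satisfies the same bound with $\phi=\Psi_K(n',\tau)$.

#### 4.5.3 Lower bounds

**Theorem 4.6 (Lower bound for a fixed marginal).** Under Assumption 4.3, for every $K\ge1$ there are $a,C_*>0$ such that, if $C_0\ge C_*$, then for all $n$ and $\tau$,
$$\mathcal R_n^{\rm act}(K\tau)\ge a\,\Phi_K(100n,\tau),\qquad \mathcal R_n^{\rm pas}(K\tau)\ge a\,\Psi_K(100n,\tau).$$

The two theorems therefore match up to logarithms and constant-factor changes of $\tau$ and $C_0$. In the rates below, these changes have no effect on the exponents. From now on, $C_0$ is a sufficiently large constant.

#### 4.5.4 Explicit rates

Let $\mathcal X\subset[0,1]^d$ be the attractor of $b\ge2$ similarities with common ratio $\rho$ and disjoint images of $\mathcal X$. The cells of depth $h$ correspond to words of length $h$ on $b$ letters. Given a positive probability vector $p$, the self-similar measure assigns mass $p_{i_1}\cdots p_{i_h}$ to the word $i_1\dots i_h$.

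Let $\operatorname{Log}$ be the logarithm to base $\rho^{-\alpha}$. In this setting $D=\operatorname{Log}b$, which is the dimension of $\mathcal X$ divided by $\alpha$. For probability vectors $q$ and for $\xi\ge0$, define

$$
I(q)=\sum_i q_i\operatorname{Log}\frac{q_i}{p_i},\qquad J(q)=\sum_i q_i\operatorname{Log}\frac1{p_i},
$$
$$
G(\xi)=\max\{J(q):I(q)\le\xi\},\qquad F(\xi)=G(\xi)-\xi .
$$

Let $\beta_1$ be the largest maximizer of $Z(\xi)=(2+F(\xi))/(1+\xi)$, and let
$$\beta_2=\frac1b\sum_i\operatorname{Log}\frac1{bp_i}.$$

**Theorem 4.7 (Self-similar marginals).** Suppose that $p$ is not uniform and $0\le\beta\le D$. Then $0<\beta_1<\beta_2$, and uniformly in $\tau\in[0,1]$,

$$
\mathcal R_n^{\rm act}(\tau)=n^{o(1)}\times
\begin{cases}
n^{-\frac{1+\beta_1}{2+F(\beta_1)}}&\text{if }\beta\le\beta_1,\\[2pt]
n^{-\frac{1+\beta}{2+F(\beta)}}&\text{if }\beta_1\le\beta\le\beta_2,\\[2pt]
r_n(\tau,\chi)&\text{if }\beta>\beta_2.
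\end{cases}
$$

In the last case $\chi=(D-F(\beta))/\beta$, and $0<\chi\le1-\beta_2/\beta$. Moreover
$$\mathcal R_n^{\rm pas}(\tau)=n^{-\zeta+o(1)},\qquad \zeta=\min_{\xi\ge\beta}\frac{1+\xi}{2+G(\xi)} .$$
The active risk is polynomially smaller than the passive risk for every such $\beta$ and every $\tau$.

For example, take the middle-thirds Cantor set with $\alpha=1$ and $p=(0.1,0.9)$. Then $\beta_2=\log_3(5/3)<\log_32=D$, so all three regimes occur.

For uniform $p$ and $\tau=1$, the whole of $\mathcal Q_h$ is admissible, and both functionals are of order $n^{-(1+\beta)/(2+D)}$. Equal weights are thus the only case in which there is no polynomial gain.

Intermediate values of $\chi$ also occur for ordinary densities.

**Proposition 4.8 (Densities).** Let $\alpha\beta<1$ and $D=d/\alpha$. The active rates below hold up to logarithmic factors, uniformly in $\tau\in[0,1]$.

1. Suppose that $\mu$ has density $\asymp\|x\|^k$ on $[0,1)^d$, with $k\ge0$. The active rate is $r_n(\tau,\chi)$ with $\chi=d/(d+k)$. The passive risk is $\gtrsim n^{-(1+\beta)/(2+D+(1-\chi)\beta)}$.
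2. Suppose that $\mu$ has density $\asymp(1+\|x\|)^{-d-d/\theta}$ on $\mathbb R^d$, with $0<\theta\le2+D$. The active rate is $n^{-(1+\beta)/(2+D+\theta\beta)}$ for every $\tau$. The passive risk is $\gtrsim n^{-(1+\beta)/(2+D+(1+\theta)\beta)}$.

The second case includes Student laws with at least one degree of freedom.

**Remark 4.9 (Ties can also cost much more).** Let $\beta>0$ and $\mathcal X=\{0\}\cup\{2^{-i}:i\ge1\}$, with half-open dyadic cells. Let $\mu(\{0\})=1/2$ and $\mu(\{2^{-i}\})\propto B_i^\beta$.

For $\tau=0$, no cell of large depth $h$ is admissible. An atom $2^{-i}$ with $i\le h/2$ violates (a), and every other cell violates (b) at depth $\lfloor h/2\rfloor$. Both functionals then vanish for large $n$, so both risks decay faster than any power of $n$.

For $\tau=1$, the cell $\{2^{-h}\}$ is admissible at depth $h$, and Theorem 4.6 gives risk $\gtrsim n^{-(1+\beta)/2}$. Thus ties can change even the passive rate.

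## 5 Conclusion and perspectives

The tie mass alone does not determine the gain of active learning. Depending on the marginal, it enters the rate linearly, through a fractional power, or not at all, and it can also separate polynomial from superpolynomial rates. One functional of the cell masses accounts for all these cases.

We have assumed that $\mu$ and the smoothness are known, and have not determined the logarithmic factors. It remains open how many unlabelled points can replace knowledge of $\mu$, and what replaces $\Phi_K$ when Assumption 4.3 fails.

## A Missing proofs

### A.1 Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$, $\tau$ and the depth. Let $h_\tau$ be the first depth $i$ with $B_i^\beta\le\tau$, or $\infty$ if there is none. When a depth $h$ is fixed, write $u=B_h$ and $h_1=\min(h,h_\tau)$.

### A.2 Proof of Theorem 4.5

Extend the algorithm to all depths, with no tests after it stops. Let $E$ be the event that every average computed at a depth $h$ is within $B_h$ of its mean. For the passive version, $E$ also requires that no test is skipped.

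**Lemma A.1.** For $n$ large enough, $\mathbb P(E)\ge1-\delta$.

*Proof.* The active version makes at most $n$ tests. By Hoeffding's inequality, each fails with conditional probability at most $2Me^{-2\Gamma}\le\delta/n$.

For the passive version, the cells with $n\mu(Q)B_h^2\ge16\Gamma$ form a deterministic collection of at most $\sum_hnB_h^2=n/(1-\rho^{2\alpha})$ cells. By Chernoff's bound, each receives fewer than $m_h$ points with probability at most $e^{-2\Gamma}$. Given enough points, its averages fail with probability at most $2Me^{-2\Gamma}$. The union bound is at most $\delta$ once $n\ge1/(1-\rho^{2\alpha})$. ∎

We now work on $E$.

**Lemma A.2.** An optimal label at $x$ is never eliminated at $x$. After a cell $Q$ of depth $h$ is tested, each remaining candidate $y$ satisfies $\Delta(\cdot,y)\le8AB_h$ on $Q$.

*Proof.* Each $f(\cdot\,;y)$ oscillates by at most $AB_h$ on $Q$. Its empirical average is therefore within $2AB_h$ of $f(x;y)$ for every $x\in Q$. The threshold $4AB_h$ retains every optimal label. Comparing a retained label with an optimal one gives the bound $(2+4+2)AB_h$. ∎

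Set $K=2\rho^{-\alpha\beta}(2+C_0(10A)^\beta)$. Let $j_h$ be the least $j\ge0$ with $2^{-j}\le KB_h^\beta$, and let
$$\mathcal L_h=\{Q\in\mathcal U_h:\mu(Q)\le2^{-j_h}\}.$$
This family satisfies (a) and contains every cell of $\mathcal U_h$ of mass at most $KB_h^\beta/2$. Let $s_h$ be the mass of its untested cells.

If $nB_h^2\ge1$, then $h,j_h\lesssim\log n$, so $N_{h,j_h}\ge n'B_h^2$ for large $C$. Otherwise $\lfloor n'B_h^2\rfloor=0$. In both cases $s_h\le\mu_{n'B_h^2}(\mathcal L_h)$. In the passive version, every untested cell of $\mathcal L_h$ satisfies $n'\mu(Q)B_h^2\le1$. For either version, therefore,

$$
\mathcal L_h\text{ is }K\text{-admissible}\ \Longrightarrow\ B_h\min(B_h^\beta,s_h)\le\phi .\tag{2}
$$

**Lemma A.3 (Mass of the unclassified region).** If $B_h^{1+\beta}>\phi$, then
$$\mu(\mathcal U_h)\le\tfrac K2\max(\tau,B_h^\beta)\qquad\text{and}\qquad B_hs_h\le\phi .$$

*Proof.* The first inequality holds at depth $0$. Suppose that it holds at all depths up to $h$, and that $B_h^{1+\beta}>\phi$. Since $\mathcal L_h^{(i)}\subset\mathcal U_i$, the family $\mathcal L_h$ is admissible. Then (2) gives $s_h\le\phi/B_h<B_h^\beta$.

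It remains to prove the first inequality at depth $h+1$. If $\tau\ge B_h^\beta$, then $\mu(\mathcal U_{h+1})\le\mu(\mathcal U_h)\le K\tau/2$.

Otherwise $\mu(\mathcal U_h)\le KB_h^\beta/2$, so $\mathcal L_h=\mathcal U_h$. A tested cell that keeps two candidates lies in $\{\Delta'\le8AB_h\}$. Hence
$$\mu(\mathcal U_{h+1})\le s_h+\tau+C_0(8AB_h)^\beta\le\tfrac K2B_{h+1}^\beta .\qquad∎$$

To finish, for $h\ge1$ let
$$V_h=\{x:8AB_h<\Delta(x,\hat g(x))\le8AB_{h-1}\}.$$
These sets cover all points of positive loss. Let $x\in V_h$, let $y=\hat g(x)$, and let $Q$ be the depth-$h$ cell containing $x$. By Lemma A.2, $Q$ belongs to $\mathcal U_h$ and was not tested.

The function $\Delta(\cdot,y)$ oscillates by at most $2AB_h$ on $Q$, so it takes values in $(0,10AB_{h-1}]$ there. Thus $Q$ is contained in $\{\Delta\le10AB_{h-1}\}$, a set of mass at most $KB_h^\beta/2$. In particular $Q\in\mathcal L_h$. It follows that $\mu(V_h)\le\min(s_h,KB_h^\beta)$, and

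$$\varepsilon(\hat g)\le8A\rho^{-\alpha}\sum_{h\ge1}B_h\min(s_h,KB_h^\beta).$$

There are $O(\log(e/\phi))$ depths with $B_h^{1+\beta}>\phi$, and each contributes at most $\phi$ to the sum. The other depths contribute a geometric series of order $\phi$. If $\phi=0$, every $s_h$ vanishes. ∎

### A.3 Proof of Theorem 4.6

Fix a finite $K$-admissible family $\mathcal S\subset\mathcal Q_h$ and weights $0<w_Q\le\mu(Q)$ with $W=\sum_{\mathcal S}w_Q\le2u^\beta$. They are chosen in Step 5.

**1. Construction of the problems.** Call a cell of depth $i\le h_1$ an *exit* if it is not in $\mathcal S^{(i)}$, and either $i=0$ or its parent is in $\mathcal S^{(i-1)}$. The exits partition the complement of $\bigcup\mathcal S^{(h_1)}$.

Put $\pi_Q=w_Q/\mu(Q)$ if $h_\tau\le h$, and $\pi_Q=1$ otherwise. Independently for $Q\in\mathcal S$, let $\sigma_Q$ equal $+1$ and $-1$ with probability $\pi_Q/2$ each, and $0$ otherwise. With $\kappa=\min(L,1/2)$, define

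$$v_\sigma=\kappa\Big(\sum_{Q\text{ exit}}\psi_Q+\sum_{Q\in\mathcal S}\sigma_Q\psi_Q\Big).$$

At $x$, let $c(1)$ be Bernoulli with mean $(1+v_\sigma(x))/2$. Let $c(2)=1-c(1)$, and $c(y)=1$ for $y\ge3$. Then $\Delta'=|v_\sigma|$. Also $\Delta=|v_\sigma|$ where $v_\sigma\neq0$, and $\Delta\ge1/2$ elsewhere.

**2. Smoothness.** Each $\psi_Q$ is $\alpha$-Hölder with constant $1$ and vanishes outside $Q$. The cells in the sum are disjoint, so at most two terms contribute to $v_\sigma(x)-v_\sigma(z)$. Hence $v_\sigma$ has Hölder constant at most $2\kappa$, and Assumption 4.1 holds.

**3. Margin.** By Assumption 4.3, $\psi_Q>0$ almost everywhere on $Q$. If $h_\tau>h$, the zero set of $v_\sigma$ is therefore null. Otherwise its mass is at most $\mu(\mathcal S^{(h_\tau)})\le K\tau$.

The exits of depth $i\ge1$ have total mass at most $KB_{i-1}^\beta$, because $i-1<h_\tau$. Consider the event
$$\mathcal G=\Big\{\sum_{\mathcal S}|\sigma_Q|\mu(Q)\le21Ku^\beta\Big\}.$$
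On $\mathcal G$, the nonzero terms of each depth $i$ occupy mass $\lesssim B_i^\beta$. For $0<\beta<\gamma$, summing two geometric series gives

$$\mu(0<|v_\sigma|\le t)\lesssim\sum_{i\ge0}B_i^\beta\min\Big\{1,\lambda\Big(\frac t{\kappa B_i}\Big)^\gamma\Big\}\lesssim t^\beta .$$

For $\beta=0$ this bound is trivial. Thus, for a large enough $C_*\ge2^\beta$, the problem belongs to $\mathcal P(\beta,K\tau)$ on $\mathcal G$.

Let $\mathcal G_Q$ be the event that the sum defining $\mathcal G$, with $Q$ omitted, is at most $20Ku^\beta$. It is independent of $\sigma_Q$ and implies $\mathcal G$ by (a). Its probability is at least $0.9$, by Markov's inequality if $h_\tau\le h$ and by (b) otherwise.

**4. Testing one cell.** Fix a learner. Let $\bar n_Q$ be its expected number of observations in $Q$, averaged over $\sigma$. Let $\mathbb P_s$ be the joint law of the other signs, the transcript and $\hat g$ when $\sigma_Q=s$.

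Some value $s_0$ has prior probability at least $1/3$. Under $\mathbb P_{s_0}$, the expected number of observations in $Q$ is then at most $3\bar n_Q$. Changing $\sigma_Q$ changes $v_\sigma$ only on $Q$, and by at most $u$. Since $|v_\sigma|\le1/2$, one observation there has Kullback–Leibler divergence at most $\frac43u^2$. The chain rule gives $\mathrm{KL}(\mathbb P_{s_0},\mathbb P_{\pm1})\le4u^2\bar n_Q$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(\mathbb P_{+1},\mathbb P_{-1})\le3u\sqrt{\bar n_Q}.$$
Consequently, for each $x\in Q$,
$$\mathbb P_{+1}(\mathcal G_Q,\ \hat g(x)\ne2)+\mathbb P_{-1}(\mathcal G_Q,\ \hat g(x)\ne1)\ge\big(0.9-3u\sqrt{\bar n_Q}\big)_+ .$$

Each of these errors costs at least $\kappa\psi_Q(x)$. Assumption 4.3 gives $\int\psi_Q\,d\mu\ge\frac12(2\lambda)^{-1/\gamma}u\,\mu(Q)$. Summing over cells and using $\pi_Q\mu(Q)\ge w_Q$, we obtain

$$
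\sup_{P\in\mathcal P(\beta,K\tau)}\mathbb E\,\varepsilon(\hat g)\ \ge\ \mathbb E[\mathbf 1_{\mathcal G}\,\varepsilon(\hat g)]\ \gtrsim\ u\sum_{Q\in\mathcal S}w_Q\big(0.9-3u\sqrt{\bar n_Q}\big).\tag{3}
$$

**5. Choice of the weights.** Let $\mathcal S_0\subset\mathcal Q_h$ be any admissible family, with null cells removed.

For active learners, put $N=100nu^2$ and $m=\min\{u^\beta,\mu_N(\mathcal S_0)\}$. We may suppose $m>0$. Define
$$w_Q=\min\Big\{\mu(Q),\frac m{\lfloor N\rfloor+1}\Big\}.$$
These weights sum to at least $m$. Indeed, either more than $\lfloor N\rfloor$ of them are truncated, or all except those of the $\lfloor N\rfloor$ heaviest cells equal $\mu(Q)$.

Each weight is at most $m$, so some finite subfamily $\mathcal S$ has $m/2\le W\le2m$. It is still admissible. Since $\sum_Q\bar n_Q\le n$, Jensen's inequality gives
$$3u\sum_{\mathcal S}\frac{w_Q}W\sqrt{\bar n_Q}\le3u\sqrt{2n/N}<\frac12 .$$
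Thus (3) is $\gtrsim um$.

For passive learners, keep only the cells of $\mathcal S_0$ with $100n\mu(Q)u^2\le1$. Let $m$ be the minimum of their total mass and $u^\beta$. Put $w_Q=\min\{\mu(Q),m\}$ and choose $\mathcal S$ as before. Now $\bar n_Q=n\mu(Q)$, so $3u\sqrt{\bar n_Q}\le0.3$, and (3) is again $\gtrsim um$.

Taking suprema over $h$ and $\mathcal S_0$ proves the theorem. ∎

### A.4 Proof of Theorem 4.7

The cells are separated, so Assumption 4.3 holds. Apply Theorem 4.5 with $\delta$ a sufficiently large negative power of $n$, and Theorem 4.6 with $K=1$. It remains to bound $\Phi_K,\Psi_K$ from above and $\Phi_1,\Psi_1$ from below.

The *type* of a word is its vector of letter frequencies. We use three facts [2, Section 11.1]:

- There are at most $T=(h+1)^b$ types of length $h$.
- A word of type $q$ has mass $B_h^{J(q)}$.
- The words of type $q$ have total mass between $T^{-1}B_h^{I(q)}$ and $B_h^{I(q)}$.

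Put $\xi_*=\operatorname{Log}(1/\min_ip_i)>D$ and $\bar\beta=\max(\beta,\beta_1)$.

**Lemma A.4 (Shape of $F$).** The function $G$ is continuous, concave and nondecreasing, and equals $\xi_*$ on $[\xi_*,\infty)$. The function $F$ is positive on $[0,\xi_*)$ and has the unique maximum $F(\beta_2)=D$. Moreover $0<\beta_1<\beta_2<\xi_*$ and $\max_{\xi\ge\beta}Z(\xi)=Z(\bar\beta)$.

*Proof.* The first properties of $G$ hold because $J$ is linear and $I$ is continuous and convex, with unique zero $p$. The point mass at a lightest letter has $I=J=\xi_*=\max J$. Thus $F(\xi_*)=0$. Since $F(0)>0$, concavity gives positivity.

The difference $J(q)-I(q)$ is the entropy of $q$. It is at most $D$, with equality only at the uniform vector $q_0$. Since $I(q_0)=\beta_2>0$, this identifies the maximum of $F$, and shows $\beta_2<\xi_*$.

Let $q_t=(1-t)q_0+tp$. As $t$ decreases from $1$, $J(q_t)$ increases linearly, because $J(q_0)>D>J(p)$, whereas $I(q_t)=O((1-t)^2)$. Hence $F$ has infinite slope at $0$, and $\beta_1>0$.

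Near $t=0$, we have $I(q_t)\le(1-t)\beta_2$ and $F(I(q_t))\ge D-O(t^2)$. Hence $Z(I(q_t))>Z(\beta_2)$ for small $t>0$. Also $Z(\xi)<Z(\beta_2)$ for $\xi>\beta_2$. Thus $\beta_1<\beta_2$.

Finally, concavity of $F$ makes the superlevel sets of $Z$ intervals, so $Z$ is nonincreasing after $\beta_1$. ∎

For $\beta>\beta_2$, the lemma gives $F(\beta)<D$ and $G(\beta)\ge D+\beta_2$. These are the stated bounds on $\chi$.

**Lemma A.5 (Counting).** A family of words of length $h\ge1$, with a common type and total mass $B_h^\xi$, has at most $B_h^{-F(\xi)}$ members.

*Proof.* Its type $q$ satisfies $I(q)\le\xi$, so each word has mass at least $B_h^{G(\xi)}$. ∎

**Lemma A.6 (Families with light ancestors).** Fix $0\le\xi<\xi_*$ and $\eta>0$. For every $h$ there is a family $\mathcal T_h\subset\mathcal Q_h$ of cells of equal mass such that
$$\mu(\mathcal T_h^{(i)})\le B_i^\xi\ \ (i\le h),\qquad \mu(\mathcal T_h)\gtrsim B_h^{\xi+\eta},\qquad|\mathcal T_h|\gtrsim B_h^{-F(\xi)+\eta}.$$

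*Proof.* Approximate a maximizer for $G(\xi)$ by types of length $l\to\infty$. The words of these types have mass $B_l^{G(\xi)+o(1)}$ each, and at least $B_l^{\xi+o(1)}$ in total. Since $G(\xi)>\xi$, a maximal subfamily $\mathcal W$ of mass at most $B_l^\xi$ has mass $B_l^{\xi+o(1)}$. Fix $l$ so large that
$$B_l^{\xi+\eta}\le\mu(\mathcal W)\le B_l^\xi,\qquad|\mathcal W|\ge B_l^{-F(\xi)+\eta}.$$

Fix an integer $t_0$ with $\xi_*t_0\ge\xi(t_0+l)$. For $h\ge t_0$, write $h=t+jl$ with $t_0\le t<t_0+l$. Let $\mathcal T_h$ consist of $t$ copies of a lightest letter, followed by any $j$ words from $\mathcal W$.

At depth $i\le t$ the ancestors have mass $B_i^{\xi_*}$. At depth $i\in[t+j'l,\,t+(j'+1)l]$ they have mass at most
$$B_t^{\xi_*}B_{j'l}^\xi\le B_{t+(j'+1)l}^\xi\le B_i^\xi .$$
The other two bounds follow by multiplying over blocks, since $t$ is bounded. For $h<t_0$, use the single word made of the lightest letter. ∎

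A depth $h$ contributes at most $B_h$ to either functional. For upper bounds we may therefore assume $h\lesssim\log n$, so that $T=n^{o(1)}$.

**Active learning, $\beta\le\beta_2$.** Split an admissible family by type. The classes with at most $nu^2/T$ cells contain at most $nu^2$ cells altogether. After removing them, the contribution of the family is at most $T$ times the largest value of
$$\ell=u\min\{u^\beta,\mu(\mathcal C)\}$$
over classes $\mathcal C$ with $|\mathcal C|>nu^2/T$.

Write $\mu(\mathcal C)=u^\xi$ and $\xi'=\max(\xi,\beta)$, so that $\ell=u^{1+\xi'}$. Since $F$ increases on $[0,\beta_2]$, we have $F(\xi)\le F(\xi')$. Lemmas A.5 and A.4 give
$$n\le Tu^{-2-F(\xi')}=T\ell^{-Z(\xi')}\le T\ell^{-Z(\bar\beta)}.$$
Hence $\Phi_K(n,\tau)\le n^{-1/Z(\bar\beta)+o(1)}$.

Conversely, Lemma A.6 with $\xi=\bar\beta$ gives families that are $1$-admissible for every $\tau$. There is a depth with $u\asymp n^{-1/(2+F(\bar\beta)-\eta)}$ and $|\mathcal T_h|\ge2nu^2$. Removing $nu^2$ cells leaves at least half the mass, so $\Phi_1(n,\tau)\gtrsim u^{1+\bar\beta+\eta}$. Let $\eta\to0$.

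**Active learning, $\beta>\beta_2$.** Put
$$\Lambda(u)=(\tau+u^\beta)^\chi u^{-2-D}.$$
The solution of $\Lambda(u_n)=n$ satisfies $u_n^{1+\beta}\asymp r_n(\tau,\chi)$. The logarithmic slope of $\Lambda$ is at most $-2$, because $\chi\beta\le D$. Let $u_1=B_{h_1}$, so that $u_1^\beta\asymp\tau+u^\beta$.

The depth-$h_1$ ancestors of an admissible family $\mathcal S$ have mass $\lesssim u_1^\beta$. Since $G$ is nondecreasing and $F$ decreases after $\beta_2$, we have $F(\xi)\le F(\beta)+(\beta-\xi)_+$ for all $\xi$. Lemma A.5, applied to each type, shows that there are $\lesssim Tu_1^{-F(\beta)}$ such ancestors. Each has $(u_1/u)^D$ descendants at depth $h$. Therefore
$$|\mathcal S|\lesssim Tu_1^{\chi\beta}u^{-D}\asymp Tu^2\Lambda(u).$$
A nonzero contribution requires $|\mathcal S|>nu^2$, and hence $u\le u_nn^{o(1)}$. The contribution is at most $u^{1+\beta}$, which proves the upper bound.

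For the lower bound, take $\mathcal T_{h_1}$ from Lemma A.6 with $\xi=\beta$, and let $l=h-h_1$. Consider the type of length $l$ with $\lfloor l/b\rfloor$ copies of each letter and the remainder given to a lightest letter. Append every word of this type to every word of $\mathcal T_{h_1}$, and call the result $\mathcal S$.

There are $\gtrsim B_l^{-D}/T$ suffixes. Each has mass $\gtrsim B_l^{D+\beta_2}$. By the arithmetic–geometric mean inequality, each also has mass at most $b^{-l}=B_l^D\le B_l^\beta$. This gives (a) with $K=1$.

Condition (b) holds up to depth $h_1$ by Lemma A.6. If $h>h_1$, later ancestors have mass at most $u_1^\beta\le\tau$. Thus $\mathcal S$ is $1$-admissible. Its cells have equal mass, and since $\beta_2<\beta$,
$$|\mathcal S|\gtrsim u^{2+2\eta}\Lambda(u),\qquad\mu(\mathcal S)\gtrsim u^{\beta+2\eta}.$$
At some depth with $u\gtrsim u_nn^{-O(\eta)}$, the first bound exceeds $2nu^2$. Then $\Phi_1(n,\tau)\gtrsim u^{1+\beta+2\eta}$. Let $\eta\to0$.

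**Passive learning.** Suppose that the cells of type $q$ satisfy $n\mu(Q)u^2\le1$, and put $\xi=\max(\beta,I(q))$. Then $n\le u^{-2-G(\xi)}$, so they contribute at most $u^{1+\xi}\le n^{-\zeta}$. Summing over types gives $\Psi_K(n,\tau)\le n^{-\zeta+o(1)}$.

Conversely, for $\beta\le\xi<\xi_*$, the family $\mathcal T_h$ is $1$-admissible and its cells have mass $\lesssim u^{G(\xi)-\eta}$. Therefore
$$\Psi_1(n,\tau)\gtrsim n^{-(1+\xi+\eta)/(2+G(\xi)-\eta)}.$$
Let $\eta\to0$ and optimize over $\xi$. This gives the exponent $\zeta$, because $G$ is continuous and constant after $\xi_*$.

**Strict gain.** If $\beta\le\beta_2$, then $G(\bar\beta)>F(\bar\beta)$, so $\zeta<1/Z(\bar\beta)$. If $\beta>\beta_2$, then $G(\beta)>D$, so $\zeta<(1+\beta)/(2+D)$, which is the active exponent at $\tau=1$. ∎

### A.5 Proof of Proposition 4.8

Use dyadic cubes, with unit cubes at depth $0$. A cell of depth $h$ has volume $u^D$. For both densities, the supremum on a cell is at most a constant times the average. Assumption 4.3 therefore holds with $\gamma=1/\alpha$. The families below are $K$-admissible for a fixed $K$, and we apply Theorem 4.6 with $\tau/K$ in place of $\tau$.

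**1. Vanishing density.** A set of volume $V$ has at least half its volume at distance $\gtrsim V^{1/d}$ from the origin, so its mass is $\gtrsim V^{1/\chi}$. An admissible family thus has $\lesssim(\tau+u^\beta)^\chi u^{-D}$ cells. The upper bound follows as in the case $\beta>\beta_2$ above.

For the lower bound, let $w\le1$ be the largest power of two with $w^{d+k}\le\max(\tau,u^\beta)$. Then $w\ge2^{-h}$. Take all depth-$h$ cells in $[0,w)^d$. Each has mass $\lesssim u^D\le u^\beta$. Their depth-$i$ ancestors fill $[0,\max(w,2^{-i}))^d$, which has mass $\lesssim\max(\tau,B_i^\beta)$.

This family is admissible and has $\asymp(\tau+u^\beta)^\chi u^{-D}$ cells. Removing half of them leaves mass $\gtrsim w^{d+k}\gtrsim u^\beta$, which proves the active lower bound. The family for $\tau=0$ has cells of mass $\lesssim w^ku^D\lesssim u^{D+(1-\chi)\beta}$, which gives the passive bound.

**2. Polynomial tails.** Removing the $\lfloor nu^2\rfloor$ cells nearest the origin leaves mass $\lesssim(nu^{2+D})^{-1/\theta}$. Hence
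$$\Phi_K(n,\tau)\lesssim\sup_{0<u\le1}\min\big\{u^{1+\beta},\ u\,(nu^{2+D})^{-1/\theta}\big\}.$$
The first term increases in $u$, and the second does not, since $\theta\le2+D$. They are equal at $u=n^{-1/(2+D+\theta\beta)}$, which gives the upper bound.

For the lower bounds, take the cells in $[R,2R)^d$, where $R=\lceil u^{-\beta/\theta^{-1}d}\rceil$ with the exponent read as $-\theta\beta/d$. This set is a union of depth-$0$ cells and has mass $\asymp u^\beta$, so the family is admissible for every $\tau$. It has $\asymp u^{-D-\theta\beta}$ cells, each of mass $\asymp u^{D+(1+\theta)\beta}$. Substitution in Definition 4.4 gives both bounds. ∎
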